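# THE PRICE OF ELIMINATING SOLUTION BIAS IN DIFFERENTIALLY PRIVATE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient clipping and noise make training differentially private (DP) whatever the losses are, but the output is in general no longer centered at the true minimizer. We determine, up to logarithmic factors, what it costs to remove this solution bias. Consider $n$ well-conditioned strongly convex losses on $\mathbb R^d$ with $\rho$-Lipschitz Hessians, where $\rho=\infty$ is allowed and $n\epsilon$ is polynomially larger than $d$. Let $\Delta=\sqrt d/(n\epsilon)$ be the optimal private error. Among algorithms that are private for arbitrary losses and make polynomially many queries, the least error of an exactly unbiased one is

$$\tilde\Theta\big(\Delta+\sqrt d\,\min\{\Delta,\rho\Delta^2\}\big).$$

The upper bound comes from a new first-order method that clips second differences of gradients. It shows that bias can be removed at no cost in rate when third derivatives are bounded. The lower bound applies to every algorithm. Under smoothness and strong convexity alone, it shows that either the bias is as large as the whole optimal error, or the error grows by a factor $\sqrt d$. For constant $\epsilon$, avoiding both takes $n^{\Theta(\log n)}$ queries.

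## 1 INTRODUCTION

**Background:** DP-SGD (Abadi et al., 2016) clips each per-sample gradient and adds Gaussian noise to their average. Its privacy proof uses nothing about the loss, which is why it can be applied to models whose convexity and smoothness cannot be certified. We call this *black-box privacy*. Clipping and noise also displace the solution systematically (Chen et al., 2020; Song et al., 2021; Koloskova et al., 2023), and this displacement does not average out.

Two recent methods aim to remove it. DiceSGD (Zhang et al., 2023) uses error feedback. DP-C4 (Anonymous), the starting point of this work, clips the difference between the gradients at the iterate and at an anchor, with shrinking thresholds. Its stated goal is to eliminate solution bias for smooth strongly convex losses, with privacy coming from clipping and noise alone. However, its convergence theorem holds the noise multipliers fixed, whereas its privacy theorem makes them grow with the number of steps. The two theorems therefore do not give zero bias at a fixed privacy budget.

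No private algorithm can return the exact minimizer, since an error of order $\Delta$ is unavoidable (Bassily et al., 2014). Known lower bounds do allow the output to be correct *in expectation*. This leaves the following question:

*Can an efficient algorithm that is private for arbitrary losses be centered exactly at the minimizer, and how much accuracy must it give up?*

**Our Contributions:** The answer is governed by the quantity $b=\min\{\Delta,\rho\Delta^2\}$. Clipped noisy gradient descent has bias at most about $b$. This bias can be exchanged for zero-mean noise of size $\sqrt d\,b$, and no polynomial-query algorithm obtains a better exchange rate.

- **An Exactly Unbiased Method:** We introduce multilevel coupled clipping (DP-MCC). It is black-box private, has zero bias and error $\tilde O(\Delta+\sqrt d\,b)$, and uses $\tilde O(n/\epsilon)$ gradients (Theorems 1 and 2).
- **A Resolution Limit:** On suitable quadratic datasets, a polynomial-query black-box private algorithm can barely react to a change of *all* $n$ losses, if that change is confined to a ball of radius $\tilde\Theta(\Delta)$ about the minimizer (Theorem 3).
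- **Matching Lower Bounds:** Every such algorithm has bias $\tilde\Omega(b)$ or error $\tilde\Omega(\sqrt d\,b)$. Even if bias is allowed, a single coordinate of the minimizer cannot be estimated to better than $\tilde\Omega(b)$ (Theorem 4).
- **Query Complexity:** For constant $\epsilon$ and $\rho=\infty$, zero bias at nearly optimal error takes $n^{\Theta(\log n)}$ queries (Theorem 6). To our knowledge, this is the first superpolynomial query lower bound for private optimization of well-conditioned convex losses.

**Earlier work.** The cost of unbiasedness has been characterized for private *mean* estimation by Kamath et al. (2023) and Nikolov & Tang (2024). Asi & Duchi (2020) give lower bounds for unbiased estimation of general statistics. These bounds are information-theoretic, while ours disappears with enough queries. Menart & Nikolov (2025) prove polynomial gradient lower bounds for private convex optimization.

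The closest lower bounds concern untrusted black-box functions of subsets of the data (Linder et al., 2025; Steinke & Steinke, 2025; Brown et al., 2026). Afzali et al. (2026) study the vector-valued version of that model. From Linder et al. we take the idea of planting an inconsistency between two nearby datasets. An optimizer is more powerful than the algorithms in those works: its objective is a sum, and it can inspect each summand at any point. Our argument handles such queries and identifies the scale $\sqrt d/(n\epsilon)$. A related interplay of bias, smoothness and dimension is classical in functional estimation (Nemirovski, 2000).

Our method builds on private gradient differences (Murata & Suzuki, 2023; Arora et al., 2023; Anonymous). It also uses antithetic multilevel Monte Carlo (Giles & Szpruch, 2014) and randomized truncation (Rhee & Glynn, 2015; Asi et al., 2021).

## 2 PRELIMINARIES

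### 2.1 Problem Setup and Assumptions

A dataset $D=(f_1,\dots,f_n)$ is a tuple of $C^\infty$ functions on $\mathbb R^d$. Its empirical risk is $f=\frac1n\sum_i f_i$. Two datasets are neighbors if they differ in one entry.

An algorithm $\mathcal A$ adaptively queries pairs $(i,x)$, halts almost surely, and outputs a point of $\mathbb R^d$. Our algorithms use only $\nabla f_i(x)$. Our lower bounds allow a query to return the value and all derivatives of $f_i$ at $x$.

**Definition 1 (Black-box privacy).** *$\mathcal A$ is black-box $(\epsilon,\delta)$-DP if*

$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$$

*for all events $O$ and all neighbors $D,D'$, with no further assumption on the losses.*

We take $0<\epsilon\le1$ and $0<\delta<1$. Accuracy and query bounds are required only on *regular* datasets, meaning those whose losses all satisfy the following assumptions.

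**Assumption 1 (Smoothness and Strong Convexity).** $I\preceq\nabla^2f_i(x)\preceq\kappa I$ for all $x$, where $\kappa\ge3$.

**Assumption 2 (Bounded Initial Gradient).** $\|\nabla f_i(0)\|\le1$.

**Assumption 3 (Lipschitz Hessian).** $\nabla^2f_i$ is $\rho$-Lipschitz in operator norm. For $\rho=\infty$ this is no restriction.

A regular dataset has a unique minimizer $x^\star$, and $\|x^\star\|\le1$.

**Definition 2 (Bias and error).** *With suprema over regular datasets, and for a unit vector $v$,*

$$\operatorname{bias}=\sup_D\|\mathbb E\mathcal A(D)-x^\star\|,\qquad \operatorname{err}^2=\sup_D\mathbb E\|\mathcal A(D)-x^\star\|^2,\qquad \operatorname{err}_v^2=\sup_D\mathbb E\langle v,\mathcal A(D)-x^\star\rangle^2 .$$

Throughout,

$$\Delta=\frac{\sqrt d}{n\epsilon},\qquad b=\min\{\Delta,\rho\Delta^2\}.$$

For strong convexity $\mu$ and initial gradient bound $G$, rescaling turns these into $\Delta=G\sqrt d/(\mu n\epsilon)$ and $b=\min\{\Delta,\rho\Delta^2/\mu\}$. Tildes hide factors polynomial in $\kappa$ and $\log(n/(\epsilon\delta))$.

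### 2.2 DP-GD and Output Perturbation

Let $\operatorname{clip}(g,C)$ be the projection of $g$ onto the ball of radius $C$ about the origin. DP-GD with noise sequence $e$ starts at $x^0=0$ and iterates

$$x^{k+1}=x^k-\eta\Big(\frac1n\sum_i\operatorname{clip}(\nabla f_i(x^k),C)+e^k\Big).\tag{1}$$

With suitable noise it is black-box private. It is in general biased even when no gradient is clipped, because the noise passes through the nonlinear map $\nabla f$.

Output perturbation (Chaudhuri et al., 2011) adds noise to $x^\star$. It is unbiased, and with Gaussian noise its error is $\tilde O(\Delta)$. Its privacy relies on the convexity assumptions being true. Table 1 compares both methods with our results.

**Table 1: Bias, error and queries on regular datasets.**

| Method | Black-box private | Queries | Bias | Error |
|---|---|---|---|---|
| Output perturbation | no | $\tilde O(n)$ | $0$ | $\tilde O(\Delta)$ |
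| DP-GD | yes | $\tilde O(n)$ | $\tilde O(b+1/n)$ | $\tilde O(\Delta)$ |
| DP-MCC | yes | $\tilde O(n/\epsilon)$ | $0$ | $\tilde O(\Delta+\sqrt d\,b)$ |
| Exhaustive test (Theorem 5) | yes | $n^{O(\log(2/\delta)/\epsilon)}$ | $0$ | $\tilde O(\Delta/\epsilon)$ |

## 3 METHOD: DP-MCC

### 3.1 High-Level Idea

Set $\eta=1/\kappa$ and $T=\lceil\kappa\log n\rceil$. For a sequence $e=(e^0,\dots,e^{T-1})$, let $X^k(e)$ be the $k$-th iterate of (1) *without* clipping. Write $X=X^T$ and $\|e\|_\infty=\max_k\|e^k\|$. Up to a small optimization error, the bias of DP-GD is $\mathbb EX(e)-X(0)$.

We split this difference into a telescoping sum over geometrically decreasing noise levels. Each term is estimated from an anchor trajectory and two trajectories with opposite extra noise. The linear effect of that noise cancels, leaving only the nonlinearity

$$\omega(u)=\min\{\kappa u,\rho u^2\},\qquad\omega(0)=0.$$

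**Lemma 1 (Second differences).** *On a regular dataset, $\|X^k(e)-X^k(e')\|\le\|e-e'\|_\infty$. Moreover, let $w=X^k(e)$, $x_\pm=X^k(e\pm z+y)$ and $\bar x=\frac12(x_++x_-)$. Then, for every $i$,*

$$\|\bar x-w\|\le\omega(\|z\|_\infty)+\|y\|_\infty,\tag{2}$$

$$\Big\|\tfrac12\big(\nabla f_i(x_+)+\nabla f_i(x_-)\big)-\nabla f_i(w)\Big\|\le\omega(\|z\|_\infty)+\kappa\|\bar x-w\|.\tag{3}$$

The level-$j$ estimate can therefore be clipped at about $2^{-j}b$ without affecting regular datasets. Changing one record changes its law by about $2^j\epsilon$ in total variation. Thus every level contributes about $\epsilon b$ to the sensitivity, and noise of size about $b$ per coordinate hides the whole correction.

### 3.2 DP-MCC Algorithm

The parameters are independent of the data:

$$\lambda=\log\frac{64T}{\epsilon\delta},\qquad R=\sqrt d+\sqrt{2\lambda},\qquad \nu=\frac{\epsilon}{4\sqrt\lambda},\qquad \theta=\frac{2R\sqrt T}{n\nu},$$

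$$J=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\quad M=\Big\lceil\frac{3\lambda}\epsilon\Big\rceil,\quad C=4\kappa,\quad B=2\omega(C\theta)+\frac1n,\quad \tau=4(J+1)\epsilon B+\frac2n.$$

For $0\le j\le J$, put $\theta_j=2^{-j}\theta$, $B_j=2^{-j}B$ and $C_j=2\kappa B_j$.

Let $U=\operatorname{clip}(\zeta/R,1)$, where $\zeta\sim\mathcal N(0,I_d)$. Let $Z_j$ be a sequence of $T$ independent copies of $C\theta_jU$. Let $Y_j$ be a sequence of $T$ independent copies of $C_j\theta_jU$. With all summands independent, define

$$E_j=\sum_{l=j}^J(Z_l+Y_l),\qquad E_{J+1}=0.$$

**Algorithm 1: Probe$(j)$**

1. Draw fresh independent $E_{j+1},Z_j,Y_j$. Set $w=x_+=x_-=0$.
2. For $k=0,\dots,T-1$, compute

$$\begin{aligned}
q_0&=\tfrac1n\textstyle\sum_i\operatorname{clip}\big(\nabla f_i(w),\,C\big)+E_{j+1}^k,\\
q_1&=\tfrac1n\textstyle\sum_i\operatorname{clip}\big(\tfrac12(\nabla f_i(x_+)-\nabla f_i(x_-)),\,C\big)+Z_j^k,\\
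q_2&=\tfrac1n\textstyle\sum_i\operatorname{clip}\big(\tfrac12(\nabla f_i(x_+)+\nabla f_i(x_-))-\nabla f_i(w),\,C_j\big)+Y_j^k,
\end{aligned}$$

   and update $w\leftarrow w-\eta q_0$ and $x_\pm\leftarrow x_\pm-\eta(q_0\pm q_1+q_2)$.

3. Return $\operatorname{clip}\big(w-\frac12(x_++x_-),B_j\big)$.

**Algorithm 2: DP-MCC**

1. Run $T$ steps of (1) with fresh noise $E_0$. Call the result $\tilde x$.
2. For $j=0,\dots,J$, let $W_j$ be the average of $M$ independent calls to Probe$(j)$.
3. Draw $\ell\in\{0,1,\dots\}$ with $\Pr[\ell=l]=\eta(1-\eta)^l$. Run plain gradient descent $u^0=0$, $u^{k+1}=u^k-\eta\nabla f(u^k)$, and set

$$V=\operatorname{clip}\Big(\frac{u^{T+\ell+1}-u^{T+\ell}}{\eta(1-\eta)^\ell},\ \frac1n\Big).$$

4. Put $W=V+\sum_jW_j$. Output $\hat x=\tilde x+W+\mathcal N\big(0,(\tau/\nu)^2I_d\big)$.

The noise can be generated step by step, so the method stores only a constant number of vectors.

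### 3.3 Bias and Error Analysis

**Theorem 1 (Exact unbiasedness).** *Suppose $\theta\le1/(8\kappa^2)$, which holds once $n\epsilon\ge\tilde O(\sqrt d)$. On every regular dataset, $\mathbb E\hat x=x^\star$. For every unit vector $v$,*

$$\operatorname{err}_v=\tilde O\Big(\frac1{n\epsilon}+b\Big),\qquad \operatorname{err}=\tilde O\big(\Delta+\sqrt d\,b\big).$$

*The expected number of gradient queries is $\tilde O(n/\epsilon)$.*

In particular, if $\rho\le n\epsilon/d$, the output is exactly unbiased and has the optimal error $\tilde O(\Delta)$. Lemma 1 and Theorem 1 are proved in Appendix A.

### 3.4 Privacy Analysis

**Theorem 2 (Privacy).** *DP-MCC is black-box $(\epsilon,\delta)$-DP.*

Releasing the probes would exceed the privacy budget, so they are kept hidden. Their noise only ensures that the probes on neighboring datasets can be coupled to agree often. The proof is in Appendix B.

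## 4 LOWER BOUNDS FOR ALL ALGORITHMS

### 4.1 The Resolution Limit

We use the existence of restricted isometries (Baraniuk et al., 2008, Theorem 5.2) in the following form. There is an absolute constant $c_0>0$ such that, if $m\le N\le n$ and $m\le c_0d/\log n$, some vectors $z_1,\dots,z_N\in\mathbb R^d$ satisfy

$$\|\Gamma_S-I\|\le\tfrac1{16}\quad\text{whenever }|S|\le m,\qquad \Gamma_S=(\langle z_j,z_l\rangle)_{j,l\in S}.\tag{4}$$

Fix positive integers $t,m,s$ with

$$N=\lfloor n/t\rfloor,\qquad 500s\le m\le\min\{N,\ c_0d/\log n\}.$$

For $\sigma\in\{\pm1\}^N$, let $D_\sigma$ contain $t$ copies of $\|x-\sigma_jz_j/5\|^2$ for each $j$, padded to size $n$ with copies of $\|x\|^2$. Put

$$h=\frac t{5n},\qquad a_\sigma=h\sum_j\sigma_jz_j,\qquad r=\frac{h\sqrt m}{10}.$$

The empirical risk of $D_\sigma$ is $\|x-a_\sigma\|^2$ plus a constant. We write $D+\psi$ for the dataset obtained by adding $\psi$ to *every* loss of $D$.

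**Theorem 3 (Resolution limit).** *For each $\sigma$, let $\psi_\sigma$ be a smooth function that vanishes outside the ball of radius $r$ about $a_\sigma$. Let $\mathcal A$ be black-box $(\epsilon,\delta)$-DP, with at most $Q$ expected queries on every $D_\sigma$ and every $D_\sigma+\psi_\sigma$. Then there is a $\sigma$ such that, for all events $O$,*

$$\Pr[\mathcal A(D_\sigma+\psi_\sigma)\in O]\le e^{2st\epsilon}\Big(\Pr[\mathcal A(D_\sigma)\in O]+2st\delta+2Q\big(16m/N\big)^{s/4}\Big).\tag{5}$$

The two datasets in (5) may differ in all $n$ records. The algorithm must nevertheless treat them as if they differed in only $2st$.

### 4.2 The Price of Zero Bias

Fix $\gamma\in(0,1/2)$ and consider the regime

$$n^\gamma\le d\le(n\epsilon)^{1-\gamma},\qquad\delta\le n^{-3}.\tag{6}$$

**Theorem 4 (Bias or noise).** *There is $c=c(\gamma)>0$ such that the following holds under (6) for all large $n$. Let $\mathcal A$ be black-box $(\epsilon,\delta)$-DP, with at most $n^A$ expected queries on regular datasets, where $1\le A\le c\log n$. Then:*

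1. *Either $\operatorname{bias}\ge cb/\log n$, or $\operatorname{err}\ge e^{-A/c}\sqrt d\,b/\log n$.*
2. *For every unit vector $v$, $\operatorname{err}_v\ge e^{-A/c}\,b/\log n$.*

*Regardless of the number of queries, $\operatorname{err}_v\ge c/(n\epsilon)$, and zero bias implies $\operatorname{err}\ge c\Delta$.*

Both theorems are proved in Appendix C. The restriction on queries cannot be dropped. This follows from the exhaustive stability test of Kohli & Laskowski (2023); see also Ghazi et al. (2023). Appendix D gives the version we need.

**Theorem 5 (Exhaustive test).** *If $n\epsilon$ exceeds a sufficiently large multiple of $\log(2/\delta)$, there is a black-box $(\epsilon,\delta)$-DP algorithm with zero bias, $\operatorname{err}_v=\tilde O(1/(n\epsilon^2))$ and $\operatorname{err}=\tilde O(\Delta/\epsilon)$. It makes $\kappa\, n^{O(\log(2/\delta)/\epsilon)}$ expected queries.*

Together these give our main result.

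**Theorem 6 (The price of eliminating solution bias).** *Fix $\kappa\ge3$ and $A\ge3$. Assume (6) and $\log(1/\delta)=O(\log n)$. Among black-box $(\epsilon,\delta)$-DP algorithms with at most $n^A$ expected queries, for every $\rho\in[0,\infty]$ and every unit vector $v$,*

$$\inf_{\mathcal A:\ \operatorname{bias}=0}\operatorname{err}=\tilde\Theta\big(\Delta+\sqrt d\,b\big),\qquad \inf_{\mathcal A}\operatorname{err}_v=\tilde\Theta\Big(\frac1{n\epsilon}+b\Big).$$

*For constant $\epsilon$ and $\rho=\infty$, the number of queries necessary and sufficient for zero bias and error $\tilde O(\Delta)$ is $n^{\Theta(\log n)}$.*

*Proof.* Under (6) we have $\Delta\le n^{-\gamma/2}$, so Theorem 1 applies for large $n$. The two rates then follow from Theorems 1, 2 and 4.

For the last claim, Theorem 5 gives the upper bound. For the lower bound, apply Theorem 4 with exponent $(c\gamma/4)\log n$. An unbiased algorithm with that many queries has error at least $d^{1/4}\Delta/\log n$. ∎

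Thus, under smoothness and strong convexity alone, the optimal polynomial-query unbiased error is $\tilde\Theta(d/(n\epsilon))$. In that setting, one coordinate of the minimizer is as hard to estimate as the whole vector.

## 5 CONCLUSION

Solution bias can be removed exactly by a first-order method whose privacy rests on clipping and noise alone. The cost is $\sqrt d$ times the nonlinearity of the gradient at the scale of the privacy noise. No choice of thresholds, anchors or feedback improves on this with polynomially many queries.

Our bounds match up to logarithms and powers of $\kappa$, and only in the regime (6). The lower bound uses privacy on nonconvex losses in an essential way, as output perturbation shows. We have not determined the sharp dependence on $\kappa$ or the rates for $d>n\epsilon$.

## REFERENCES

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

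M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

Anonymous. DP-C4: Eliminating solution bias in differentially private optimization via coupled clipping with adaptive thresholds. Manuscript under review.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

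G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. *NeurIPS*, 2020.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On user-level private convex optimization. *ICML*, 2023.

M. Giles and L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Annals of Applied Probability*, 2014.

G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.

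A. Koloskova, H. Hendrikx, and S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, Springer, 2000.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

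G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

X. Zhang, Z. Bu, Z. S. Wu, and M. Hong. Differentially private SGD without clipping bias: An error-feedback approach. arXiv:2311.14632, 2023.

## A PROOFS OF BIAS AND ERROR ANALYSIS

### A.1 Proof of Lemma 1

By Assumption 1, the map $\Psi(x)=x-\eta\nabla f(x)$ is $(1-\eta)$-Lipschitz. Hence

$$\|X^{k+1}(e)-X^{k+1}(e')\|\le(1-\eta)\|X^k(e)-X^k(e')\|+\eta\|e-e'\|_\infty.$$

The first claim follows by induction. In particular, $\|x_\pm-\bar x\|\le\|z\|_\infty$.

Now expand $\nabla f_i(x_\pm)$ about $\bar x$. The linear terms cancel in the average. Assumption 3 and the $\kappa$-Lipschitz continuity of $\nabla f_i$ therefore give

$$\Big\|\tfrac12\big(\nabla f_i(x_+)+\nabla f_i(x_-)\big)-\nabla f_i(\bar x)\Big\|\le\omega(\|z\|_\infty).\tag{7}$$

Together with $\|\nabla f_i(\bar x)-\nabla f_i(w)\|\le\kappa\|\bar x-w\|$, this proves (3).

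Averaging the recursions for $x_+$ and $x_-$ removes $z$. By (7), averaged over $i$,

$$\|\bar x^{k+1}-w^{k+1}\|\le\|\Psi(\bar x^k)-\Psi(w^k)\|+\eta\big(\omega(\|z\|_\infty)+\|y\|_\infty\big).$$

Induction proves (2). ∎

### A.2 Proof of Theorem 1

**No clipping occurs in the noisy runs.** Since $\theta\le1/(8\kappa^2)$, we have $B\le8\kappa^2\theta+1\le2$. Thus $C_j\le C$. Every sequence $E_j$ or $E_{j+1}\pm Z_j+Y_j$ consequently has norm at most

$$\sum_l(C+C_l)\theta_l\le4C\theta\le1.$$

The noiseless iterates have norm at most $2$. By Lemma 1, the unclipped iterates driven by any of these sequences have norm at most $3$. At such points $\|\nabla f_i\|\le1+3\kappa\le C$. In particular, $\tilde x=X(E_0)$.

In Probe$(j)$, we claim that after $k$ steps

$$w=X^k(E_{j+1}),\qquad x_\pm=X^k(E_{j+1}\pm Z_j+Y_j).\tag{8}$$

Suppose this holds at step $k$. The clips in $q_0$ and $q_1$ are inactive by the preceding paragraph. Also,

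$$\omega(\|Z_j\|_\infty)\le2^{-j}\omega(C\theta)\le B_j/2,\qquad\|Y_j\|_\infty\le2\kappa\theta B_j\le B_j/2.$$

By (2), $\|\bar x-w\|\le B_j$. By (3), each vector clipped in $q_2$ has norm at most $B_j/2+\kappa B_j\le C_j$. Hence

$$q_0\pm q_1+q_2=\nabla f(x_\pm)+E_{j+1}^k\pm Z_j^k+Y_j^k,$$

which proves (8) at step $k+1$. The bound $\|\bar x-w\|\le B_j$ at step $T$ shows that the final clip is inactive too.

**Zero bias.** Since $Z_j$ is symmetric, both sequences $E_{j+1}\pm Z_j+Y_j$ have the law of $E_j$. Thus

$$\mathbb EW_j=\mathbb EX(E_{j+1})-\mathbb EX(E_j).$$

The sum telescopes to give $\mathbb E[\tilde x+\sum_jW_j]=X(0)=u^T$.

Contraction gives $\|u^{k+1}-u^k\|\le\eta(1-\eta)^k$. The vector clipped in $V$ therefore has norm at most $(1-\eta)^T\le1/n$, and

$$\mathbb EV=\sum_{l\ge0}(u^{T+l+1}-u^{T+l})=x^\star-u^T.$$

Hence $\mathbb E\hat x=x^\star$.

**Error.** Each copy of $U$ is a $(1/R)$-Lipschitz function of its Gaussian seed. By Lemma 1, $\tilde x$ is a $(4C\theta/R)$-Lipschitz function of all its seeds. The Gaussian Poincaré inequality gives

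$$\operatorname{Var}\langle v,\tilde x\rangle\le(4C\theta/R)^2.$$

Moreover, $\|W\|\le2B+1/n$ always. Since $\hat x$ is unbiased, the triangle inequality for standard deviations yields

$$\operatorname{err}_v\le\frac{4C\theta}R+2B+\frac1n+\frac\tau\nu.$$

Here $\theta/R=\tilde O(1/(n\epsilon))$. Since $C\theta=\tilde O(\Delta)$, we also have $B=\tilde O(b+1/n)$. Finally, $\tau/\nu=\tilde O(B+1/(n\epsilon))$. This proves the bound on $\operatorname{err}_v$, and summing over an orthonormal basis bounds $\operatorname{err}$.

The expected number of queries is at most $nT(1+3M(J+1))+n(T+\kappa)=\tilde O(n/\epsilon)$. ∎

The same proof gives $\|\mathbb E\tilde x-x^\star\|\le2B+1/n$ and $\|\tilde x-x^\star\|\le4C\theta+1/n$. These are the DP-GD entries in Table 1.

## B PROOF OF PRIVACY ANALYSIS

### B.1 Proof of Theorem 2

We use the following facts about Gaussian differential privacy, or GDP (Dong et al., 2022).

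- Adding $\mathcal N(0,\varsigma^2I)$ to a statistic of sensitivity $\tau_0$ is $(\tau_0/\varsigma)$-GDP.
- Under adaptive composition, the squares of the GDP parameters add.
- If a mechanism is $\mu$-GDP, its laws on neighbors are within $\mu/\sqrt{2\pi}$ in total variation.
- Such a mechanism is $\big(\epsilon',\Pr[\mathcal N(\mu^2/2,\mu^2)>\epsilon']\big)$-DP for every $\epsilon'>0$.

By the last fact and the Gaussian tail bound, $\nu$-GDP implies $(\epsilon/2,e^{-\lambda})$-DP. Gaussian concentration also gives $\Pr[U\ne\zeta/R]\le e^{-\lambda}$.

An average of vectors clipped at $C'$ has sensitivity $2C'/n$. With untruncated noise $C'\theta_j\zeta/R$, it is therefore $(2^j\nu/\sqrt T)$-GDP. Fix arbitrary neighbors $D,D'$.

**The base run.** Replace the summand $Z_0$ of $E_0$ by its untruncated version. The run is then $\nu$-GDP, since the other summands are independent noise. On either dataset, the replacement changes the law by at most $Te^{-\lambda}$ in total variation. Thus $\tilde x$ is $(\epsilon/2,\delta_1)$-DP with

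$$\delta_1=e^{-\lambda}+(1+e^{\epsilon/2})Te^{-\lambda}\le\delta/2.$$

**One probe.** For $j<J$, the queries $q_0,q_1,q_2$ contain the noises $Z_{j+1},Z_j,Y_j$, respectively. If these are untruncated, the probe is $(\sqrt6\cdot2^j\nu)$-GDP. The laws of the actual probe on $D$ and $D'$ are therefore within

$$2^j\nu+6Te^{-\lambda}\le2^j\epsilon$$

in total variation. For $j=J$ this bound is trivial, because $2^J\epsilon\ge1$.

**The correction.** Couple each probe on $D$ maximally with its counterpart on $D'$, independently across probes. At level $j$, the expected number of unequal pairs is at most $M2^j\epsilon$. By Chernoff's bound, the number exceeds $2M2^j\epsilon$ with probability at most $e^{-M\epsilon/3}\le e^{-\lambda}$.

Each probe has norm at most $B_j$, and $\|V\|\le1/n$. Except with probability $(J+1)e^{-\lambda}\le\delta/16$, we therefore have

$$\|W(D)-W(D')\|\le\sum_{j=0}^J(2\cdot2^j\epsilon)(2B_j)+\frac2n=\tau.$$

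Conditional on any such pair of values, the final Gaussian noise makes the two outputs $(\epsilon/2,e^{-\lambda})$-indistinguishable. Integrating over the coupling shows that the noisy correction is $(\epsilon/2,\delta/2)$-DP.

The noisy correction is independent of $\tilde x$. Composition and post-processing complete the proof. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 3

Choose $\sigma$ uniformly. Independently, choose a uniform $s$-element set $S\subseteq[N]$. Let $\sigma'$ be $\sigma$ with the signs in $S$ reversed. Then $\sigma'$ is also uniform and independent of $S$. Write $a=a_\sigma$, $a'=a_{\sigma'}$ and $\psi=\psi_\sigma$.

**Step 1: queries rarely detect $S$.** For $y\in\mathbb R^d$, let

$$H(y)=\{j:|\langle y,z_j\rangle|>h/4\}.$$

If $\|y\|\le2r$, then $|H(y)|<m$. Otherwise, applying (4) to $m$ indices in $H(y)$ would give

$$\frac{mh^2}{16}<\frac{17}{16}\|y\|^2\le\frac{17}{400}mh^2,$$

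which is false.

Call $x$ *revealing for $(\sigma,S)$* if $\|x-a_\sigma\|\le2r$ and $|H(x-a_\sigma)\cap S|\ge s/4$. For fixed $\sigma$ and $x$, the probability of this over $S$ is at most

$$\binom s{\lceil s/4\rceil}\Big(\frac mN\Big)^{\lceil s/4\rceil}\le\Big(\frac{16m}N\Big)^{s/4}=:\pi.$$

Given $(\sigma,S)$, define two probabilities over the algorithm's coins:

- $p$ is the probability that $\mathcal A(D_\sigma+\psi)$ queries a point revealing for $(\sigma,S)$;
- $p'$ is the probability that $\mathcal A(D_{\sigma'})$ queries a point revealing for $(\sigma',S)$.

Each run, together with its own sign vector, is independent of $S$. A union bound over its queries gives $\mathbb Ep\le Q\pi$ and $\mathbb Ep'\le Q\pi$. Fix $(\sigma,S)$ with $p+p'\le2Q\pi$.

**Step 2: a hybrid loss.** By (4),

$$\|a-a'\|\le2h\sqrt{17s/16}\le r,\qquad\|\Gamma_S\sigma_S-\sigma_S\|^2\le s/256.$$

At most $s/16$ coordinates of $\Gamma_S\sigma_S-\sigma_S$ can exceed $1/4$ in absolute value. For all other $j\in S$,

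$$\sigma_j\langle a'-a,z_j\rangle=-2h\,\sigma_j(\Gamma_S\sigma_S)_j\le-\tfrac32h.\tag{9}$$

Define

$$\begin{aligned}
\Omega_1&=\{x:\ \sigma_j\langle x-a,z_j\rangle\ge-h/4\text{ for more than }s/2\text{ indices }j\in S\},\\
\Omega_0&=\{x:\ \sigma_j\langle x-a,z_j\rangle\le-h\text{ for more than }s/2\text{ indices }j\in S\}.
\end{aligned}$$

These sets are closed and disjoint. Choose a smooth function $\phi$ that equals $1$ on a neighborhood of $\Omega_1$ and $0$ on a neighborhood of $\Omega_0$. We claim:

(a) If $x$ is not revealing for $(\sigma,S)$, then $\phi\psi=\psi$ near $x$.

(b) If $x$ is not revealing for $(\sigma',S)$, then $\phi\psi=0$ near $x$.

If $\|x-a\|>r$, then $\psi$ vanishes near $x$ and both claims hold. Suppose $\|x-a\|\le r$.

In case (a), more than $3s/4$ indices of $S$ lie outside $H(x-a)$. Thus $x\in\Omega_1$.

In case (b), we have $\|x-a'\|\le2r$. More than $s-s/4-s/16>s/2$ indices of $S$ therefore lie outside $H(x-a')$ and satisfy (9). For each of them,

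$$\sigma_j\langle x-a,z_j\rangle\le h/4-3h/2\le-h.$$

Thus $x\in\Omega_0$. This proves both claims.

**Step 3: privacy.** Run the algorithm with the same coins on two datasets. Its outputs agree as long as all oracle answers agree. By (a), its laws on $D_\sigma+\psi$ and $D_\sigma+\phi\psi$ are within $p$ in total variation. By (b), its laws on $D_{\sigma'}+\phi\psi$ and $D_{\sigma'}$ are within $p'$.

The two hybrid datasets differ in only $k=st$ records, as do $D_\sigma$ and $D_{\sigma'}$. The hybrid losses need not be convex, but black-box privacy applies to them. Write $P(D)=\Pr[\mathcal A(D)\in O]$. Group privacy gives

$$\begin{aligned}
P(D_\sigma+\psi)&\le p+P(D_\sigma+\phi\psi)\\
&\le p+e^{k\epsilon}\big(P(D_{\sigma'}+\phi\psi)+k\delta\big)\\
&\le p+e^{k\epsilon}\big(P(D_{\sigma'})+p'+k\delta\big)\\
&\le e^{2k\epsilon}\big(P(D_\sigma)+2k\delta+p+p'\big).
\end{aligned}$$

This is (5). ∎

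### C.2 From Indistinguishability to Bias

Call a unit vector $v$ *quiet* for a regular dataset $D$ if

$$\mathbb E\langle v,\mathcal A(D)-x^\star\rangle^2\le\operatorname{err}^2/d.$$

Every orthonormal basis contains a quiet vector.

**Lemma 2.** *Let $D,D'$ be regular datasets with minimizers $a$ and $a+\beta v$, where $\|v\|=1$ and $\beta>0$. Suppose $1\le K\le d/16$ and, for all events $O$,*

$$\Pr[\mathcal A(D')\in O]\le K\big(\Pr[\mathcal A(D)\in O]+1/d\big).$$

*Then $\operatorname{err}_v\ge\beta/(3\sqrt K)$. If also $v$ is quiet for $D$ and $\operatorname{bias}\le\beta/2$, then $\operatorname{err}\ge\frac\beta8\sqrt{d/K}$.*

*Proof.* We may assume that the error being bounded is finite. Let $P,P'$ be the two output laws, and put $g(x)=\langle v,x-a\rangle$. Write $P'=P_1+P_2$, where $P_1=\min\{P',KP\}$. By hypothesis, $P_2$ has mass at most $K/d$. Applying Cauchy–Schwarz to each part gives

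$$\mathbb E_{P'}g\le\sqrt{K\,\mathbb E_Pg^2}+\sqrt{(K/d)\,\mathbb E_{P'}g^2}.\tag{10}$$

For the first claim, (10) implies

$$\beta-\operatorname{err}_v\le\sqrt K\operatorname{err}_v+\tfrac14(\operatorname{err}_v+\beta).$$

For the second, it implies

$$\beta/2\le\sqrt{K/d}\,(2\operatorname{err}+\beta)\le2\sqrt{K/d}\,\operatorname{err}+\beta/4.$$

Rearranging proves both. ∎

### C.3 Proof of Theorem 4

**Parameters.** Take

$$t=\lceil1/\epsilon\rceil,\qquad m=\lfloor c_0d/\log n\rfloor,\qquad s=\lceil4(A+2)/\gamma^2\rceil\le13A/\gamma^2.$$

Then $t\epsilon\le2$ and $N\ge n\epsilon/4$. By (6), for large $n$,

$$16m/N\le(n\epsilon)^{-\gamma}\le n^{-\gamma^2}.$$

Put $K=e^{4s}$. If $c$ is small enough, the condition $A\le c\log n$ ensures $500s\le m$ and $K\le d/16$. The factor in (5) is at most $K$. Since $st\le n$, the additive terms in (5) sum to at most $4n^{-2}\le1/d$. Finally, for an absolute constant $c_1>0$,

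$$c_1\Delta/\sqrt{\log n}\le r\le1/2.$$

**A perturbation that moves the minimizer.** Claims 1 and 2 are trivial when $\rho=0$, so assume $\rho>0$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $v$, let

$$\varphi_v(y)=\langle v,y\rangle\,\chi(\|y\|^2).$$

Its derivatives of orders one to three are bounded in operator norm by an absolute constant $c_\chi\ge2$. Define

$$\beta=\frac{\min\{r,\rho r^2\}}{2c_\chi},\qquad\psi_{\sigma,v}(x)=-2\beta r\,\varphi_v\Big(\frac{x-a_\sigma}r\Big).$$

Then $\beta\ge c_2b/\log n$ for an absolute constant $c_2>0$. Also,

$$\|\nabla\psi_{\sigma,v}\|\le r,\qquad\|\nabla^2\psi_{\sigma,v}\|\le1,\qquad\|\nabla^3\psi_{\sigma,v}\|\le\rho.$$

The losses in $D_\sigma$ have Hessian $2I$ and gradient norm at most $1/2$ at the origin. Thus both $D_\sigma$ and $D_\sigma+\psi_{\sigma,v}$ are regular.

On the ball of radius $r/2$ about $a_\sigma$, the perturbed empirical risk has gradient $2(x-a_\sigma-\beta v)$. Since $\beta\le r/4$, its minimizer is $a_\sigma+\beta v$.

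**Claims 1 and 2.** For each $\sigma$, choose a vector $v_\sigma$ that is quiet for $D_\sigma$. Apply Theorem 3 with $\psi_\sigma=\psi_{\sigma,v_\sigma}$, and then Lemma 2. Either $\operatorname{bias}>\beta/2$, or

$$\operatorname{err}\ge e^{-2s}\beta\sqrt d/8.$$

Using instead the prescribed vector $v$ for every $\sigma$ gives $\operatorname{err}_v\ge e^{-2s}\beta/3$. Both claims follow once $c$ is small enough.

**The bounds without a query restriction.** Let $D$ consist of $n$ copies of $\|x\|^2$. Obtain $D'$ by replacing $t$ of them with $\|x-v/5\|^2$. Both datasets are regular, and the minimizer moves by $hv$, where $h\ge1/(5n\epsilon)$.

Group privacy gives the hypothesis of Lemma 2 with $K=e^2$, because $t\epsilon\le2$ and $t\delta\le1/d$. Taking the prescribed $v$ gives the bound on $\operatorname{err}_v$. Taking $v$ quiet for $D$ gives the bound on $\operatorname{err}$. ∎

## D PROOF OF THEOREM 5

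Let $s_0=\lceil2\log(2/\delta)/\epsilon\rceil$ and $k=4s_0+2$. By hypothesis, $k\le n/2$. Put $\tau'=(4k(1+\kappa)+4)/n$.

**The algorithm.** Draw $\ell$ as in Algorithm 2. For every $I\subseteq[n]$ with $|I|\ge n-k$, compute $\Phi(D_I)=u^T+V$ from the average of the losses indexed by $I$, using this same $\ell$.

Call a set *stable* if the values of $\Phi$ on all its subsets of size at least $n-k$ are pairwise within $\tau'$. Let $I(D)$ be a largest stable set, and put $q(D)=n-|I(D)|$.

Draw $\Lambda\in\{-s_0,\dots,s_0\}$ with probabilities proportional to $e^{-\epsilon|\Lambda|/2}$. If $q(D)+\Lambda\le s_0$, output

$$\Phi(D_{I(D)})+\mathcal N\big(0,(2\tau'/\nu)^2I_d\big).$$

Otherwise output $0$. The expected number of queries is at most $(n+1)^k\,n(T+\kappa)$.

**Privacy.** Condition on $\ell$, and let $D,D'$ differ at index $i$. If $I$ is stable for one dataset, then $I\setminus\{i\}$ is stable for both. Hence $q$ has sensitivity $1$. Each endpoint of the law of $\Lambda$ has mass at most $\delta/2$, so the test is $(\epsilon/2,\delta/2)$-DP.

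If neither dataset can pass the test, both outputs are $0$. Otherwise $q(D)+q(D')\le4s_0+1$. The set $(I(D)\cap I(D'))\setminus\{i\}$ then has size at least $n-k$, and both datasets give it the same value of $\Phi$. By stability, the two Gaussian means are within $2\tau'$. The Gaussian releases are thus $(\epsilon/2,\delta/2)$-indistinguishable, and composition proves privacy.

**Bias and error.** Let $D$ be regular, and let $x_I^\star$ minimize the average of the losses in $I$, where $|I|\ge n-k$. Appendix A.2 gives $\|\Phi(D_I)-x_I^\star\|\le2/n$. Strong convexity gives

$$\|x_I^\star-x^\star\|\le\frac1{|I|}\Big\|\sum_{i\notin I}\nabla f_i(x^\star)\Big\|\le\frac{2k(1+\kappa)}n.$$

Therefore $[n]$ is stable, and the test always passes. The output has mean $\mathbb E\Phi(D)=x^\star$, and

$$\operatorname{err}_v\le\frac2n+\frac{2\tau'}\nu=\tilde O\Big(\frac1{n\epsilon^2}\Big).$$

Summing over an orthonormal basis gives $\operatorname{err}=\tilde O(\Delta/\epsilon)$. ∎
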